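# Exposed and Hidden Edges in Structure Selection for Ising Networks with Skipped Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagnostic interviews ask their follow-up items only of respondents who pass a few screening items. We ask which edges of an Ising network can be selected from such data, and at what cost. Under a monotone skip structure, the model is identified if and only if no single denial triggers a skip. We call an edge *hidden* if denying both of its items always triggers a skip, and *exposed* otherwise. We compare the two kinds in identified designs with a fixed number of screening items and one block of follow-up items. We assume that the follow-up items have bounded parameters, that the screening patterns overlap, and that each screening item has total association at most $K\log p$ with the follow-up items, where $p$ is the number of items and $K>2$. Exposed edges can be estimated in polynomial time from $O(\log^3p)$ respondents. A hidden edge can be estimated from $O(p^2\log p)$ respondents in exponential time, and from $O(p^K)$ respondents in polynomial time. Both rates are essentially optimal when the bound on the follow-up parameters is large enough and the required overlap is small enough. Every method then needs order $p^2$ respondents and, unless NP = RP, polynomial-time methods need more than $p^{(1-\zeta)K}$, where $\zeta>0$ can be made arbitrarily small by raising that bound. The usual depression screen, which requires one of two core symptoms, has exactly one hidden edge.

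*Keywords:* Ising model, pseudolikelihood, skip structure, missing data, sample complexity

## Introduction

The Ising model is the standard model for networks of binary symptoms. It gives a response pattern $\mathbf x\in\{0,1\}^p$ the probability

$$
P(\mathbf x)=\frac1Z\exp\Big(\sum_i\mu_ix_i+\sum_{i<j}\sigma_{ij}x_ix_j\Big),\tag{1}
$$

and structure selection asks which associations $\sigma_{ij}$ are nonzero. With complete data, the intractable constant $Z$ is no obstacle. The pseudolikelihood (Besag, 1975) avoids it, and for bounded parameters, nodewise regression needs a number of respondents that is only logarithmic in $p$ (Klivans & Meka, 2017; Wu et al., 2019).

Symptom data are often incomplete by design. A respondent who denies both depressed mood and loss of interest, for example, is not asked about the other symptoms of depression (McBride et al., 2023). Marsman et al. (2022) illustrate their Bayesian edge screening and structure selection methods on survey data with such a skip structure. They suspect that it contributes to the density of their depression network, and they leave the analysis of such data as an open problem.

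Part of this problem has since been solved. Selecting respondents on their symptoms is known to distort a network (de Ron et al., 2021), and Boot et al. (2025) correct for selection on a sum score. Zhang and Chen (2024) prove that the Ising model is identified when one of two screening items must be endorsed, and they estimate it by combining the pseudolikelihood with imputation. These results do not say how much a skip structure costs as the network grows, or whether all edges bear that cost. Imputation also requires draws from an Ising model, which are as hard to obtain as $Z$ in general.

We therefore ask which edges remain cheap under a skip structure, and how expensive the others become. Our answer has three parts. First, we characterize identification for all monotone skip structures, including nested ones, and show that a simple rule separates the edges that an adjusted pseudolikelihood recovers from those about which it is silent. Second, for a single block of follow-up items, we determine the statistical cost of the latter edges up to a logarithm. Third, we determine the exponent of their cost in polynomial time. Table 1 gives the rates.

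**Table 1.** *Numbers of respondents for selecting an edge.*

| | Sufficient | Not sufficient |
|---|---|---|
| Exposed edge, polynomial time | $C\log^3p$ | |
| Hidden edge, unlimited time | $Cp^2\log p$ | $cp^2$ |
| Hidden edge, polynomial time | $Cp^K$ | $p^{(1-\zeta)K}$, unless NP = RP |

*Note.* The rates are worst cases over the class $\mathcal M(\lambda,K\log p,\alpha)$ defined below, with $m$ screening items and $K>2$. The last column assumes that $0<\zeta<1-2/K$, that $\lambda$ is large enough given $\zeta$, and that $\alpha\le2^{-m-1}$.

We first specify the model and settle identification. We then give estimators for both kinds of edges, followed by the lower bounds. Technical steps are proved in the appendices.

## Model Specification

### Monotone Skip Structures

Items are presented in the order $1,\dots,p$, and are endorsed (1) or denied (0). A *monotone skip structure* consists of known nondecreasing rules $\phi_j:\{0,1\}^{j-1}\to\{0,1\}$ with $\phi_j(\mathbf 1)=1$. A respondent with pattern $\mathbf x$ produces the *record*

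$$
\tilde x_j=x_j\,\phi_j(\tilde x_1,\dots,\tilde x_{j-1}),\qquad j=1,\dots,p,
$$

and item $j$ is asked when its rule equals one. The record thus reveals which items were asked. We observe $n$ independent records.

Let $\mathcal C$ be the set of patterns for which every item is asked. It is closed under changing zeros to ones. Writing $\mathbf e_i$ for the unit vectors, we call item $i$ a *sole gate* if $\mathbf 1-\mathbf e_i\notin\mathcal C$. We call the edge $i$–$j$ *hidden* if $\mathbf 1-\mathbf e_i-\mathbf e_j\notin\mathcal C$, and *exposed* otherwise, whether or not $\sigma_{ij}=0$.

Suppose, for example, that follow-up requires at least $r\geq1$ of $m\ge2$ screening items. If $r=m$, every screening item is a sole gate. If $r=m-1$, the hidden edges are those between screening items. If $r\le m-2$, all edges are exposed. The depression screen has $r=1$ and $m=2$.

### The Adjusted Pseudolikelihood

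Let $\boldsymbol\theta_i$ be the vector with $\mu_i$ in position $i$ and $\sigma_{ij}$ in position $j\ne i$. Let $\mathbf z_i$ be $\mathbf x$ with its $i$th entry set to one. Item $i$ has conditional log-odds $h_i=\boldsymbol\theta_i\cdot\mathbf z_i$, and we call $\|\boldsymbol\theta_i\|_1$ its *width*.

Let $\mathcal C_i$ contain the patterns that lie in $\mathcal C$ for both values of $x_i$. Membership can be read from the record and does not depend on $x_i$, so it does not distort the full conditional of item $i$. The *adjusted pseudolikelihood* keeps exactly these factors:

$$
\prod_{v=1}^n\ \prod_{i:\,\mathbf x_v\in\mathcal C_i}P\big(x_{vi}\mid\mathbf x_v^{(i)}\big).\tag{2}
$$

## Identification of the Network

The following result extends Proposition 1 of Zhang and Chen (2024), which covers the case $r=1$, $m=2$.

**Theorem 1.** *Consider any monotone skip structure.*

*(a) The distribution of the record determines the parameters, at every parameter value, if and only if there is no sole gate.*

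*(b) If there is no sole gate, the expected logarithm of Eq. (2) is maximized exactly when the exponent in Eq. (1) equals the true exponent plus a constant and a linear combination of the functions $(1-x_i)(1-x_j)$ for hidden edges $i$–$j$.*

*Proof.* If $a$ is a sole gate, monotonicity gives an item $j$ that is skipped whenever $x_a=0$. Let $(x_a,x_j)$ be independent of the other items. Changing $P(x_j=1\mid x_a=0)$ then changes $\sigma_{aj}$ but not the distribution of the record.

Now suppose there is no sole gate. With $\bar x_i=1-x_i$ and $\gamma_i=-\mu_i-\sum_{j\ne i}\sigma_{ij}$,

$$
P(\mathbf x)=P(\mathbf 1)\exp\Big(\sum_i\gamma_i\bar x_i+\sum_{i<j}\sigma_{ij}\bar x_i\bar x_j\Big).
$$

The complete records $\mathbf 1$ and $\mathbf 1-\mathbf e_i$ determine $P(\mathbf 1)$ and every $\gamma_i$. For $i<j$, consider the record that denies $i$ and $j$ and endorses every other item asked. No item up to $j$ is skipped, because at most one denial precedes it. The skipped items therefore form a set $F\subseteq\{j+1,\dots,p\}$, and the record has probability

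$$
P(\mathbf 1)\,e^{\gamma_i+\gamma_j+\sigma_{ij}}\sum_{\bar{\mathbf x}_F}\exp\Big(\sum_{l\in F}(\gamma_l+\sigma_{il}+\sigma_{jl})\bar x_l+\sum_{l<l'\in F}\sigma_{ll'}\bar x_l\bar x_{l'}\Big).
$$

Every association inside the sum has an index larger than $j$. Downward induction on $j$ thus determines all associations, and hence the main effects.

For (b), the maximum is attained exactly when the full conditional of each item $i$ is correct on $\mathcal C_i$. This means that the difference of the two exponents is equal at neighboring patterns in $\mathcal C$. Each such pattern is connected to $\mathbf 1$ within $\mathcal C$, so the difference is constant on $\mathcal C$. Evaluating it at the patterns of $\mathcal C$ with at most two denials removes every term $\bar x_i$ and every exposed term $\bar x_i\bar x_j$. The hidden terms vanish on $\mathcal C$ and are unrestricted. ∎

The information about a hidden edge thus lies in how often respondents are screened out, and using it involves a sum over their unobserved answers.

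## Estimation of Exposed and Hidden Edges

### A Class of Networks

From here on, $\mathbf x=(\mathbf s,\mathbf y)$ consists of a fixed number $m$ of screening items and $d=p-m$ follow-up items. The screening items are always asked. The follow-up items are all asked or all skipped, according to a monotone rule in $\mathbf s$ without a sole gate. Only edges between screening items can then be hidden.

The class $\mathcal M(\lambda,L,\alpha)$ contains the Ising models that satisfy three conditions:

- **(M1)** Every follow-up item has width at most $\lambda$.
- **(M2)** Every screening item $a$ has $\sum_j|\sigma_{aj}|\le L$, where $j$ runs over the follow-up items.
- **(M3)** The screening patterns overlap: $\sum_{\mathbf y}\min_{\mathbf s}P(\mathbf s,\mathbf y)\ge\alpha$.

Condition (M2) lets the screening items be hubs, as one expects of core symptoms. Condition (M3) prevents a screening pattern from being rare, or from being determined by the follow-up answers. Polynomial time means polynomial in $n$ and $p$.

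**Theorem 2.** *Fix $m$, $\lambda$, $\alpha$ and $\epsilon\in(0,1)$. There is a constant $C$ such that, for every model in $\mathcal M(\lambda,L,\alpha)$, the following can be estimated to within $\epsilon$ with probability at least $0.9$:*

*(a) all exposed edges, in polynomial time, if $n\ge C(1+L)^2\log p$;*

*(b) all hidden edges, in time exponential in $p$, if $n\ge Cp^2\log p$;*

*(c) all hidden edges, in polynomial time, if $n\ge C(p^2\log p+e^L)$.*

Part (a) maximizes the factors of Eq. (2) one item at a time, and is proved in Appendix A. It includes complete data, for which every edge is exposed. We now prove the other two parts.

### Extrapolating to the Skipped Respondents

Fix a hidden edge $a$–$b$ and hold the other screening items at one. The values of $(x_a,x_b)$ define four strata, with probabilities $\pi_{00},\dots,\pi_{11}$ that are each at least $\alpha$. In each stratum the follow-up items obey an Ising model with widths at most $\lambda$. Write $U_{00},\dots,U_{11}$ for the exponents of these models and $Z_{00},\dots,Z_{11}$ for their normalizing constants. Eq. (1) gives

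$$
\sigma_{ab}=\log\frac{\pi_{00}\pi_{11}}{\pi_{01}\pi_{10}}-\log\frac{Z_{00}Z_{11}}{Z_{01}Z_{10}},\qquad U_{00}=U_{01}+U_{10}-U_{11}.\tag{3}
$$

Stratum $00$ may be concentrated on patterns that we never observe. We therefore need an estimate of the exponent that is accurate at any given pattern, however unlikely. The errors in about $d^2$ parameters must cancel for this, so the estimate must have very little bias.

**Proposition 1.** *Consider an Ising model on $d$ items with exponent $U$ and widths at most $\lambda$. From $3n$ complete observations, one can compute a quadratic function $\hat U$ in polynomial time with the following property. If $\kappa=d^2\log n/n$ is below a constant depending on $\lambda$, there is an event $\mathcal G$ of probability at least $1-1/n$ such that, for every $\mathbf y$,*

$$
\mathbb E\Big[1_{\mathcal G}\Big\{\cosh\big(6(\hat U(\mathbf y)-U(\mathbf y))\big)-1\Big\}\Big]\le C_\lambda\kappa.\tag{4}
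$$

The proof is in Appendix B. We apply the proposition to the three observed strata in the first half of the sample, each of which contains at least $\alpha n/4$ respondents with high probability.

Let $D$ be a signed sum of at most three of the errors $\hat U-U$, and let $Q$ be a fixed distribution on $\mathbf y$. Convexity bounds $\cosh(2D)-1$ by a sum of terms of the form in Eq. (4). Averaging over $Q$ and applying Markov's inequality shows that $\mathbb E_Q\cosh(2D)\le1+\epsilon'$, for any fixed $\epsilon'>0$, with probability as close to one as we wish when $C$ is large. Since $\mathbb E_Qe^{D}\,\mathbb E_Qe^{-D}\ge1$, this implies

$$
\big|\log\mathbb E_Qe^{\pm D}\big|\le\sqrt{2\epsilon'},\qquad \mathbb E_Qe^{\pm2D}\le2+2\epsilon'.\tag{5}
$$

We use Eq. (5) for a bounded number of pairs $(D,Q)$.

**Estimation by Enumeration.** Put $\hat U_{00}=\hat U_{01}+\hat U_{10}-\hat U_{11}$, and compute each $\hat Z=\sum_{\mathbf y}e^{\hat U(\mathbf y)}$ by enumeration. Then $\hat Z/Z=\mathbb E_Qe^{\hat U-U}$, where $Q$ is the true distribution in that stratum. By Eq. (5), each $\log Z$ is estimated accurately. Substituting these estimates and the observed stratum frequencies in Eq. (3) proves (b).

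**Estimation by Weighting.** Let $g(\mathbf y)=\sum_j\sigma_{aj}y_j=U_{11}(\mathbf y)-U_{01}(\mathbf y)$. Given $x_b=l$, the log-odds of item $a$ equal $\eta_l+g(\mathbf y)$, and $\sigma_{ab}=\eta_1-\eta_0$. Let $I_l$ indicate the observed stratum $(1,l)$. Summing $P(0,l,\mathbf y)=P(1,l,\mathbf y)e^{-\eta_l-g(\mathbf y)}$ over $\mathbf y$ gives

$$
e^{\eta_l}=\mathbb E\big[I_le^{-g}\big]\big/\pi_{0l}.\tag{6}
$$

We estimate the numerator by the mean of $I_le^{-\hat g}$ in the second half of the sample, with $\hat g=\hat U_{11}-\hat U_{01}$. Since $g$ ranges over an interval of length at most $L$,

$$
\mathbb E\big[I_le^{-2g}\big]\le\alpha^{-1}e^L\,\mathbb E\big[I_le^{-g}\big]^2.
$$

Apply Eq. (5) with $D=\hat g-g$ and with $Q$ proportional to $P(1,l,\mathbf y)e^{-g}$ and to $P(1,l,\mathbf y)e^{-2g}$. Replacing $g$ by $\hat g$ then changes the first moment by a factor close to one, and the second moment by a bounded factor. Chebyshev's inequality proves (c). ∎

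## Limits on the Selection of Hidden Edges

A *test* for the edge $a$–$b$ must distinguish $\sigma_{ab}=0$ from $|\sigma_{ab}|\ge1/2$, with error probability at most $1/4$ for every such model in the class. Tests may be randomized. Theorem 2 supplies tests by thresholding.

**Theorem 3.** *For every $\zeta\in(0,1)$ there is a $\lambda^*$ with the following property. Let $a$–$b$ be a hidden edge, and consider $\mathcal M(\lambda,K\log p,\alpha)$ for fixed $\lambda\ge\lambda^*$, $\alpha\le2^{-m-1}$ and $K>0$.*

*(a) For some $c>0$ and all large $p$, there is no test with $n\le\min\{cp^2,p^{(1-\zeta)K}\}$. This remains true if all associations are known to be nonnegative.*

*(b) Unless NP = RP, there is no polynomial-time test with $n\le p^{(1-\zeta)K}$, even if it is given every parameter except $\mu_a$, $\mu_b$ and $\sigma_{ab}$. If such a test exists for the models with nonnegative associations, then #BIS has an FPRAS.*

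Here #BIS is the problem of counting independent sets in bipartite graphs, and an FPRAS is a fully polynomial randomized approximation scheme. It is conjectured that #BIS has none. If $L/\log p\to\infty$, part (b) applies for every $K$. No polynomial-time test then works with polynomially many respondents, although $O(p^2\log p)$ respondents determine the edge.

We use two published results. Unless NP = RP, there is no FPRAS for the normalizing constant of Ising models on 3-regular graphs with a fixed, sufficiently negative association (Sly & Sun, 2014, Theorem 2). For suitable fixed finite parameters, approximating this constant on bipartite graphs of bounded degree is #BIS-hard (Cai et al., 2016, Theorem 2 and Corollary 4). Reversing the coding on one side of the graph makes the latter associations nonnegative. In both families, all widths are bounded by an absolute constant $\lambda_0$.

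### A Network with an Unseen Phase

We construct a network with two phases, one of which appears almost only among skipped respondents. The device of switching a hard model on and off with a mean-field block is due to Blanca et al. (2020), who use it for identity testing.

Let $\psi$ be the exponent of an Ising model on $k\ge0$ items $\mathbf u$, with widths at most $\lambda_0$. Write $|\mathbf u|=\sum_iu_i$ and $Z_\psi(f)=\sum_{\mathbf u}e^{\psi(\mathbf u)+f|\mathbf u|}$, and fix $f=2\lambda_0+1$. Add $N\ge k^5$ further follow-up items $\mathbf w$ with mean $\bar w$, and put

$$
\tau=\frac\zeta4,\qquad\beta=\frac{\log\{(1-\tau)/\tau\}}{1-2\tau},\qquad q=\frac{\bar w-\tau}{1-2\tau},\qquad L'=(1-2\tau)K\log p.
$$

Let $\nu(\mathbf w)\propto\exp\{N\beta(\bar w-\tfrac12)^2\}$ be the Curie–Weiss distribution. We call $|q|\le N^{-1/4}$ the *low phase* and $|1-q|\le N^{-1/4}$ the *high phase*. Appendix C shows that the two phases have equal probability under $\nu$, and that

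$$
\nu(\text{neither phase})\le e^{-c\sqrt N},\qquad\mathbb E_\nu\big[(1-q)^4\mid\text{high phase}\big]\le CN^{-2}.\tag{7}
$$

For $t\in[-2,fk+2]$, define the Ising model

$$
P_{t,\sigma}\propto\nu(\mathbf w)\exp\Big\{\psi(\mathbf u)+fq|\mathbf u|+t(1-q)^2-L'(x_a+x_b)(1-q)+\sigma(1-x_a)(1-x_b)\Big\},\tag{8}
$$

in which the other screening items are independent fair coins. Its association between $a$ and $b$ is $\sigma$. All asymptotic statements below refer to $N\to\infty$ and are uniform in $\psi$ and $t$.

**The Weights of the Phases.** For $\sigma=0$, let $A_{x_ax_b}$ be the total weight of the high phase in a stratum, and $B_{x_ax_b}$ the remaining weight. In the high phase, the exponent in Eq. (8) is $\psi(\mathbf u)+f|\mathbf u|+o(1)$. In the low phase it is $\psi(\mathbf u)+t-L'(x_a+x_b)+o(1)$. Everywhere it is $\psi(\mathbf u)+O(N^{1/5})$, so Eq. (7) makes the other patterns negligible. Hence

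$$
A_{x_ax_b}=\Big(\frac12+o(1)\Big)Z_\psi(f),\qquad\frac{B_{x_ax_b}}{A_{x_ax_b}}=(1+o(1))\,e^{t-L'(x_a+x_b)}\frac{Z_\psi(0)}{Z_\psi(f)}.\tag{9}
$$

Put $\rho(t)=B_{00}/A_{00}$ and $\sigma(t)=1-\log(1+\rho(t))$. The derivative of $\log\rho$ is a difference of two averages of $(1-q)^2\le9/4$, so $\sigma(t)$ is $9/4$-Lipschitz. Since $e^{-fk}\le Z_\psi(0)/Z_\psi(f)\le1$, the equation $\rho(t)=e-1$ has a smallest root $t^*\in(-2,fk+2)$. Thus $\sigma(t)\ge0$ for $t\le t^*$, and $\sigma(t^*)=0$.

**Membership of the Class.** Each $w_i$ has width at most $3\beta+o(1)$, and each $u_i$ has width at most $\lambda_0+3f$. We take $\lambda^*=\max\{3\beta+1,\lambda_0+3f\}$. The associations of $a$ with the follow-up items sum to $L'/(1-2\tau)=K\log p$, and likewise for $b$.

Let $t\le t^*$ and $\sigma=\sigma(t)+o(1)$, with $\sigma\ge0$. The total weight is then $(e+3+o(1))A_{00}$. The high phase alone gives the four strata an overlap of $(1-o(1))/(e+3)>1/8$, so (M3) holds with $\alpha=2^{-m-1}$. All associations outside $\psi$ are nonnegative.

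**The Distribution of the Records.** Let $Q_t$ be $P_{t,1}$ conditioned on the high phase. We compare it with $P_{t,\sigma(t)}$ for $t\le t^*$. Stratum $00$ has weight

$$
e^{\sigma(t)}(A_{00}+B_{00})=eA_{00}
$$

under both. Its follow-up answers are never recorded, because the edge is hidden. In the other strata the high-phase weights agree, and the remaining weight is $O(e^{-L'})A_{00}$ by Eq. (9). For $n\le p^{(1-\zeta)K}$, the total variation distance between the two distributions of $n$ records is therefore

$$
O\big(ne^{-L'}\big)=O\big(p^{-\zeta K/2}\big)=o(1).\tag{10}
$$

### The Statistical Bound

Take $k=0$ and $N=p-m$, so that $\rho(t)=(1+o(1))e^t$. The edge is absent at $t^*$, whereas $\sigma(-2)>1/2$. The density of $Q_{t^*}$ with respect to $Q_{-2}$ is proportional to $\exp\{(t^*+2)(1-q)^2\}$. Under $Q_{-2}$, the distribution of $\mathbf w$ is within a constant factor of $\nu$ on the high phase. Eq. (7) thus gives

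$$
\chi^2(Q_{t^*}\,\|\,Q_{-2})\le C\,\mathbb E_{Q_{-2}}(1-q)^4\le C'N^{-2}.
$$

For $n\le cp^2$ with $c$ small, the two $n$-fold products are within total variation distance $1/10$. By Eq. (10), the two error probabilities of any procedure sum to at least $9/10-o(1)$. This proves (a).

### The Computational Bound

Suppose a polynomial-time test exists. Given $\psi$, take $N=k^5$. Appendix C shows how to simulate $Q_t$ and approximate $Z_\psi(f)$ in polynomial time. Real numbers are computed to polynomially many digits throughout.

Let $t$ increase from $-2$ in steps of $1/(np)$. At each step, run the test on $p$ independent data sets of $n$ records simulated from $Q_t$, and take the majority verdict. We can supply all parameters other than $\mu_a$, $\mu_b$ and $\sigma_{ab}$, since they are explicit in Eq. (8). Stop at the first point $\hat t$ with the verdict "absent".

If $\rho(t)\le e^{1/2}-1$, then $\sigma(t)\ge1/2$. By Eq. (10), the verdict is then "present", except with probability exponentially small in $p$. At the last grid point not exceeding $t^*$, we have $0\le\sigma(t)\le9/(4np)$. The simulated data are then within total variation distance $o(1)$ of data from $P_{t,0}$, so the verdict is "absent", with the same exception. With high probability, therefore,

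$$
e^{1/2}-1<\rho(\hat t)\le e-1.
$$

By Eq. (9), $e^{-\hat t}Z_\psi(f)$ approximates $Z_\psi(0)$ to within a constant factor. Applying this procedure to many disjoint copies of $\psi$, and taking a root, gives an FPRAS. The two published results now prove (b), because the construction preserves nonnegativity of the associations. ∎

## Discussion

A skip structure concentrates its cost on a few edges that can be listed from the questionnaire. If we idealize the survey analyzed by Marsman et al. (2022) as requiring one of the two core depression symptoms, then 119 of its 120 edges are exposed. The adjusted pseudolikelihood recovers these without imputation. The remaining edge joins the two core symptoms, and Eq. (6) recovers it by weighting. In large networks, our bounds show that the factor $e^L$ in the cost of this weighting cannot be substantially reduced by any polynomial-time method. This includes imputation methods and Gibbs samplers that run for polynomially many steps.

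The cost can be removed by design. Requiring one of three screening items exposes every edge. So does suspending the skip for a random fraction of the respondents, who then provide complete data.

Our lower bounds differ from earlier ones in their source. Bezáková et al. (2020) and Blanca et al. (2020) show that testing a fully observed Ising model against a given one is hard at superlogarithmic width. In our class, every edge is easy with complete data, and the difficulty comes from one fixed rule on two items. Goel et al. (2019) learn Ising models efficiently when entries are missing independently. Verchand et al. (2026) give evidence of computational gaps for Gaussian data that are missing not at random, whereas skipped items are missing at random. That parameters can be learned from a single phase is also the theme of Jayakumar et al. (2024). Here the missing phase matters because it changes the number of respondents who are screened out.

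The results have limits. The rates are worst cases, and the hard networks are large, bistable and densely connected by weak edges. Our two statistical bounds differ by a factor $\log p$, and we have not determined the rates for $K<2$. Only Theorem 1 covers nested designs, and we have not treated nonmonotone rules. Finally, every estimate of a hidden edge assumes that the same Ising model describes the respondents whose follow-up answers were never recorded.

## Appendix A: Estimation of the Exposed Edges

We adapt the argument of Wu et al. (2019), with a curvature bound that does not deteriorate exponentially in $L$.

**The Widths.** For a screening item $a$, (M2) and (M3) imply

$$
\Big|\mu_a+\sum_{b\ne a}\sigma_{ab}s_b\Big|\le L+\log(1/\alpha)\quad\text{for every }\mathbf s.
$$

Otherwise, for that pattern of the other screening items, one value of $x_a$ would be less than $\alpha$ times as likely as the other at every $\mathbf y$. All widths are therefore at most $R=\max\{\lambda,4L+3\log(1/\alpha)\}$.

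**The Estimator.** For each $i$, minimize the sample mean of

$$
1\{\mathbf x\in\mathcal C_i\}\big\{\log(1+e^{\boldsymbol\vartheta\cdot\mathbf z_i})-x_i\,\boldsymbol\vartheta\cdot\mathbf z_i\big\}
$$

over $\|\boldsymbol\vartheta\|_1\le R$, to accuracy $R/\sqrt n$. This convex problem is solvable in polynomial time. The loss is 1-Lipschitz in $\boldsymbol\vartheta\cdot\mathbf z_i$. The Rademacher bound for $\ell_1$ balls (Shalev-Shwartz & Ben-David, 2014, Theorem 26.15) and a union bound show that, with probability $0.9$, every minimizer has excess expected loss $\mathcal E_i\le C(1+R)\sqrt{\log p/n}$.

**The Curvature.** Let $\boldsymbol\Delta=\hat{\boldsymbol\theta}_i-\boldsymbol\theta_i$, and let $\Lambda$ be the logistic function. Since $\Lambda'(h+u)\ge\Lambda'(h)e^{-|u|}$, the Kullback–Leibler divergence between Bernoulli distributions with log-odds $h$ and $h+u$ is at least $\Lambda'(h)\min(u^2,1)/3$. Hence

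$$
\mathcal E_i\ge\frac16\sum_{\mathbf x\in\mathcal C:\,x_i=0}\min\{P(\mathbf x),P(\mathbf x+\mathbf e_i)\}\,\min\{(\boldsymbol\Delta\cdot\mathbf z_i)^2,1\}.
$$

Consider a square of four patterns in $\mathcal C$ that differ only in items $i$ and $j$. On one of its two sides in direction $i$, we have $|\boldsymbol\Delta\cdot\mathbf z_i|\ge|\Delta_j|/2$. Thus $\mathcal E_i\ge O_{ij}\min(\Delta_j^2,1)/24$, where $O_{ij}$ sums the smallest corner probability over all such squares.

If $i$–$j$ is exposed, every square whose other screening items equal one lies in $\mathcal C$. By (M1), its smallest corner probability is at least $e^{-2\lambda}\min_{\mathbf s}P(\mathbf s,\mathbf y)$ for each of the at most four values of $\mathbf y$ in the square. By (M3), $O_{ij}\ge e^{-2\lambda}\alpha/4$. This proves Theorem 2(a). ∎

## Appendix B: Estimation of the Exponent

We prove Proposition 1. Constants depend only on $\lambda$. We write $\|\cdot\|_2$ for the $L^2(P)$ norm, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let $r_j=y_j-\Lambda(h_j)$ and $v_j=\Lambda'(h_j)\ge c$.

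**Step 1. Two variance inequalities.** Let $g_j$ be an affine function of the items other than $j$, with slopes $b_{jk}$. We claim that

$$
\operatorname{Var}(\mathbf b\cdot\mathbf y)\ge c|\mathbf b|^2\ \text{ for all }\mathbf b,\qquad\Big\|\sum_jr_jg_j\Big\|_2^2\le C\sum_j\|g_j\|_2^2.\tag{11}
$$

The argument is related to that of Chatterjee (2007). Let $\nabla_j$ be the difference between $y_j=1$ and $y_j=0$, and let $\mathbf y^j$ be $\mathbf y$ with item $j$ flipped. For any functions $F$ and $G$,

$$
\mathbb E[r_jF]=\mathbb E[v_j\nabla_jF],\qquad\nabla_j(FG)=F\,\nabla_jG+G(\mathbf y^j)\,\nabla_jF.
$$

For $j\ne k$, these identities give

$$
\mathbb E[r_jg_jr_kg_k]=b_{kj}\,\mathbb E[v_k\nabla_k(v_jg_j)]+\mathbb E[v_jg_j\,g_k(\mathbf y^j)\,\nabla_jr_k].
$$

Both $|\nabla_jr_k|$ and $|\nabla_kv_j|$ are at most $|\sigma_{jk}|$. A flip changes probabilities by a factor of at most $e^\lambda$, and $|b_{kj}|\le C\|g_k\|_2$. The last display is therefore at most $|b_{jk}b_{kj}|+C|\sigma_{jk}|\|g_j\|_2\|g_k\|_2$ in absolute value. Summing gives

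$$
\Big\|\sum_jr_jg_j\Big\|_2^2\le C\sum_j\Big(\|g_j\|_2^2+\sum_kb_{jk}^2\Big).
$$

Taking the $g_j$ to be constants $b_j$, we obtain

$$
c|\mathbf b|^2\le\sum_jb_j^2\,\mathbb Ev_j=\operatorname{Cov}\Big(\mathbf b\cdot\mathbf y,\sum_jb_jr_j\Big)\le C|\mathbf b|\operatorname{Var}(\mathbf b\cdot\mathbf y)^{1/2}.
$$

This is the first inequality in Eq. (11). It gives $\sum_kb_{jk}^2\le C\|g_j\|_2^2$, and hence the second.

Let $\mathbf H_j=\mathbb E[v_j\mathbf z_j\mathbf z_j^{\mathsf T}]$. For $\mathbf a\in\{0,1\}^d$ and any $\boldsymbol\vartheta$,

$$
\mathbf a\cdot\boldsymbol\vartheta=a_j\,\mathbb E[\boldsymbol\vartheta\cdot\mathbf z_j]+\sum_{k\ne j}\vartheta_k(a_k-a_j\mathbb Ey_k).
$$

By Eq. (11), this is at most $C\sqrt d\,\|\boldsymbol\vartheta\cdot\mathbf z_j\|_2$ in absolute value. Thus $\mathbf H_j$ is invertible, and

$$
|\mathbf H_j^{-1/2}\mathbf a|\le C\sqrt d\quad\text{for all }\mathbf a\in\{0,1\}^d.\tag{12}
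$$

**Step 2. The estimator.** Split the data into three samples of size $n$, with sample means $\hat{\mathbb E}'$, $\hat{\mathbb E}''$ and $\hat{\mathbb E}$. Fix item $j$ and drop its index. Logistic regression in the first two samples gives estimates $\boldsymbol\theta'$ and $\boldsymbol\theta''$, with fitted log-odds $h'$ and $h''$. Using square brackets for divided differences, put $\omega=\Lambda[h',h'']$ and

$$
\hat{\boldsymbol\theta}=\boldsymbol\theta'+\big(\hat{\mathbb E}[\omega\,\mathbf z\mathbf z^{\mathsf T}]\big)^{-1}\hat{\mathbb E}\big[\mathbf z\{y_j-\Lambda(h')\}\big].
$$

We set the estimate to zero if it is undefined. Newton's interpolation formula gives the exact identity

$$
\hat{\boldsymbol\theta}-\boldsymbol\theta=\big(\hat{\mathbb E}[\omega\,\mathbf z\mathbf z^{\mathsf T}]\big)^{-1}\hat{\mathbb E}\Big[\mathbf z\big\{r+\Lambda[h',h'',h]\,(h'-h)(h''-h)\big\}\Big].\tag{13}
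$$

The remainder is a product of errors from separate samples, as in the double cross-fitting of Newey and Robins (2018).

We have $U(\mathbf y)=\sum_j\boldsymbol\theta_j\cdot\mathbf a_j$, where $\mathbf a_j$ has entries $y_jy_k1\{k\le j\}$. We define $\hat U(\mathbf y)=\sum_j\hat{\boldsymbol\theta}_j\cdot\mathbf a_j$.

**Step 3. The event $\mathcal G$.** Let $\boldsymbol\xi=\mathbf H^{-1/2}\mathbf z$, so that $|\boldsymbol\xi|\le C\sqrt d$. Let $\mathbf S'$, $\mathbf S''$ and $\mathbf S$ be the three sample means of $\boldsymbol\xi r$. Put $\delta=\sqrt{d\log n/n}$, so that $\sqrt d\,\delta=\sqrt\kappa$ is small. The event $\mathcal G$ requires, for every item, that:

1. each of the three sample means of $v\boldsymbol\xi\boldsymbol\xi^{\mathsf T}$ is within $C\delta$ of the identity matrix $\mathbf I$;
2. $|\mathbf S'|$, $|\mathbf S''|$, $|\boldsymbol\xi\cdot\mathbf S'|$ and $|\boldsymbol\xi\cdot\mathbf S''|$ are at most $C\delta$, for all $3n$ observed values of $\boldsymbol\xi$.

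The first requirement holds with high probability by the matrix Bernstein inequality (Tropp, 2012). It implies that the sample means of $\boldsymbol\xi\boldsymbol\xi^{\mathsf T}$ have bounded norm. Given all covariates of the regression, the residuals are independent, bounded and centered, so Hoeffding's inequality gives the second requirement. A union bound gives $\Pr(\mathcal G)\ge1-1/n$. The next two steps take place on $\mathcal G$.

**Step 4. The initial estimates.** Let $\boldsymbol\Delta'=\mathbf H^{1/2}(\boldsymbol\theta'-\boldsymbol\theta)$. In these coordinates, the log-odds change by $O(\sqrt\kappa)$ on a ball of radius $O(\delta)$. The Hessian of the loss is therefore at least $\mathbf I/2$ on that ball. By convexity, the estimate exists and $|\boldsymbol\Delta'|\le4|\mathbf S'|\le C\delta$.

Let $M$ be the maximum of $|\boldsymbol\xi\cdot\boldsymbol\Delta'|$ over the $3n$ observations. The score equation reads $\mathbf S'=\hat{\mathbb E}'[\Lambda[h,h']\boldsymbol\xi\boldsymbol\xi^{\mathsf T}]\boldsymbol\Delta'$, and its matrix is within $C(\delta+M)$ of $\mathbf I$. Hence $|\boldsymbol\Delta'-\mathbf S'|\le C(\delta+M)\delta$, and so $M\le C\delta+C\sqrt\kappa\,(\delta+M)$. For small $\kappa$ this gives

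$$
M\le C\delta,\qquad|\boldsymbol\Delta'-\mathbf S'|\le C\delta^2.\tag{14}
$$

The same holds for the second estimate. Eq. (14) tolerates a numerical error of order $\delta^2$, so both estimates can be computed in polynomial time.

**Step 5. The final estimate.** By Eq. (14), $\omega=v+O(\delta)$ and $\Lambda[h',h'',h]=\Lambda''(h)/2+O(\delta)$ at every observation. Eq. (13) becomes

$$
\mathbf H^{1/2}(\hat{\boldsymbol\theta}-\boldsymbol\theta)=\mathbf S+\mathbf M_1\mathbf S+\mathbf M_2\mathbf S'+\mathbf R,\qquad|\mathbf R|\le C\delta^3,\tag{15}
$$

where

$$
\mathbf M_1=\big(\hat{\mathbb E}[\omega\boldsymbol\xi\boldsymbol\xi^{\mathsf T}]\big)^{-1}-\mathbf I,\qquad\mathbf M_2=\tfrac12\hat{\mathbb E}\big[\Lambda''(h)(h''-h)\boldsymbol\xi\boldsymbol\xi^{\mathsf T}\big].
$$

Both matrices have norm at most $C\delta$. Neither depends on the responses $y_j$ in the sample whose score it multiplies. We redefine each to be zero if it is undefined, if its norm exceeds $C\delta$, or if the first requirement of Step 3 fails for this item. This changes nothing on $\mathcal G$ and preserves both properties.

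**Step 6. Summing over the items.** Fix the target pattern and let $\tilde{\mathbf a}_j=\mathbf H_j^{-1/2}\mathbf a_j$. By Eqs. (12) and (15), on $\mathcal G$,

$$
\hat U-U=T_0+\sum_j(T_{1j}+T_{2j})+O(\kappa^{3/2}),
$$

where $T_0=\sum_j\tilde{\mathbf a}_j\cdot\mathbf S_j$, $T_{1j}=\tilde{\mathbf a}_j\cdot\mathbf M_{1j}\mathbf S_j$ and $T_{2j}=\tilde{\mathbf a}_j\cdot\mathbf M_{2j}\mathbf S_j'$.

The term $T_0$ is the sample mean of $\sum_jr_jg_j$, with $g_j=\tilde{\mathbf a}_j\cdot\boldsymbol\xi_j$. Here $|g_j|\le Cd$ and $\|g_j\|_2^2\le Cd$. This sum is centered, is bounded by $Cd^2$, and has variance at most $Cd^2$ by Eq. (11). Bernstein's moment bound gives $\mathbb Ee^{\pm12T_0}\le e^{Cd^2/n}$.

For each other term, condition on the covariates of item $j$ and on its responses in the two other samples. Hoeffding's lemma gives $\mathbb Ee^{\pm24dT_{lj}}\le\exp(Cd^3\delta^2/n)\le e^{C\kappa}$. By convexity,

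$$
\exp\Big\{\pm6\Big(T_0+\sum_{l,j}T_{lj}\Big)\Big\}\le\frac12e^{\pm12T_0}+\frac1{4d}\sum_{l,j}e^{\pm24dT_{lj}}.
$$

Hence $\mathbb E[1_{\mathcal G}\,e^{\pm6(\hat U-U)}]\le1+C\kappa$. Averaging over the two signs and subtracting $\Pr(\mathcal G)\ge1-\kappa$ proves Eq. (4). ∎

## Appendix C: Concentration and Simulation of the Two Phases

**Proof of Eq. (7).** Let $F(v)=\mathrm H(v)+\beta(v-\frac12)^2$, where $\mathrm H$ is the binary entropy. Its derivative,

$$
F'(v)=\log\frac{1-v}{v}-\beta(1-2v),
$$

is strictly convex on $(0,\frac12]$ and vanishes at $\tau$ and $\frac12$. Thus $\tau$ is the unique maximizer of $F$ on $[0,\frac12]$, and $F''(\tau)<0$. It follows that $F(\tau)-F(v)$ lies between two positive multiples of $(v-\tau)^2$ on that interval. The symmetry $v\mapsto1-v$ exchanges the two phases.

We have $\binom N{Nv}\le e^{N\mathrm H(v)}$. Near $\tau$ and $1-\tau$, Stirling's formula shows that $\binom N{Nv}$ is of exact order $N^{-1/2}e^{N\mathrm H(v)}$. The normalizing constant of $\nu$ is therefore at least $ce^{NF(\tau)}$. The patterns in neither phase have probability at most $CNe^{-c\sqrt N}$. In the high phase, each value of $q$ has probability at most $CN^{-1/2}e^{-cN(1-q)^2}$. Summing $(1-q)^4$ against this bound, over a grid with spacing of order $1/N$, gives $O(N^{-2})$. ∎

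**Simulation of $Q_t$.** Under the distribution proportional to $e^{\psi(\mathbf u)+f|\mathbf u|}$, every conditional log-odds is at least $\lambda_0+1$. The influences of the other items on any one item thus sum to at most $\lambda_0e^{-\lambda_0-1}<1/2$. By path coupling, the Gibbs sampler reaches total variation distance $\epsilon$ in $O(k\log(k/\epsilon))$ steps (Bubley & Dyer, 1997).

Propose $\mathbf u$ from this sampler. Propose $\mathbf w$ from $\nu$ restricted to the high phase, by drawing its sum and then a uniform pattern with that sum. Propose $(x_a,x_b)$ with weights $e^{(1-x_a)(1-x_b)}$. The weight of $Q_t$ differs from that of the proposal by an explicit factor $e^{o(1)}$. Rejection sampling therefore simulates $Q_t$ to any inverse-polynomial accuracy in polynomial time.

**Approximation of $Z_\psi(f)$.** The influence bound persists when some items are fixed at one. We can thus estimate each factor in

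$$
\frac{e^{\psi(\mathbf 1)+fk}}{Z_\psi(f)}=\prod_{i=1}^k\Pr(u_i=1\mid u_1=\dots=u_{i-1}=1)
$$

by simulation, as in Jerrum et al. (1986). Every factor is at least $1/2$, so polynomially many draws give each a relative error of at most $1/(4k)$ with high probability. This determines $Z_\psi(f)$ to within a factor of two. ∎
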